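\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\OPT}{\mathrm{OPT}}

\title{WADE: Wait-or-Allocate Dispatching with random rEserves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online dispatching when $K$ linear constraints must hold in every time slot and on every sample path. With $\Lambda\ge K$ arrivals per slot, a dispatcher that never lets jobs wait loses $\Omega(\sqrt{K\Lambda})$ reward per slot in the worst case. We show that one slot of waiting reduces the long-run loss to $O(K)$. For Poisson arrivals and packing constraints, our algorithm, WADE, has zero violation and regret at most $4KT+\Lambda$ over $T$ slots. This holds for every unknown distribution of job rewards and weights. A matching lower bound determines the minimax trade-off between regret and waiting time. We also treat bandit reward feedback, fairness constraints and non-Poisson arrivals.
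\end{abstract}

\section{Introduction}

An online dispatcher sends arriving jobs to servers so as to collect as much reward as its resources allow. These resources are often perishable. The operating rooms of a hospital, the trucks of a carrier and the processors of a data center provide a fixed capacity in each period. Capacity left unused today cannot absorb an overload tomorrow.

Liu, Li, Shi and Ying \cite{pond} introduced POND, a dispatcher for general linear constraints and unknown distributions, with $O(\sqrt T)$ regret and $O(1)$ constraint violation. Their violation is averaged over sample paths and summed over time, so overloads cancel against idle periods. In this paper we ask how much reward is lost when nothing cancels, that is, when
\begin{equation}\label{eq:hard}
\sum_{\text{jobs }a\text{ dispatched in slot }t} w_{j(a)}(z_a)\ \le\ \rho\qquad\text{for every }t,\text{ almost surely.}
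\end{equation}
Here $z_a$ describes job $a$, $j(a)$ is its server, $w_j(z)\in\mathbb R^K$ is its weight vector at server $j$, and $\rho\in\mathbb R_+^K$ is the budget of one slot. As in \cite{pond}, regret is measured against a fluid optimum that meets the constraints only on average.

Suppose that $\Lambda$ jobs arrive per slot on average. If each slot is optimized separately, random fluctuations can cost $\sqrt{K\Lambda}$ per slot. The natural remedy is to let some jobs wait. For one resource and identical jobs, a single queue does this well. With many resources, however, the waiting jobs must offset a $K$-dimensional imbalance, and they must all be replaced by other jobs before they expire. When weights are random, no two jobs need be alike, so one cannot keep a queue for each kind of job. We show that the loss nevertheless depends only on the number of constraints. Our contributions are as follows.

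\begin{itemize}
\item {\bf Algorithm.} WADE gives each new job a random \emph{reserve} and solves one linear program per slot. A job waits if its reserve exceeds its best surplus at the resulting resource prices. It loses its reserve in the next slot, so it waits at most once. With packing constraints and observed rewards, the basic version has no parameters and estimates nothing.

\item {\bf Theory.} For Poisson arrivals, packing constraints and observed rewards, WADE satisfies \eqref{eq:hard} and has regret at most $4KT+\Lambda$. The bound does not involve the number of servers, the number of distinct jobs, the weights or the budgets. It needs neither Slater's condition nor non-degeneracy. More generally, for $K\le\Lambda$ and mean waiting time at most $\tau\le1$, the minimax regret is
\[
\Theta\Big(T\min\big\{K/\tau,\sqrt{K\Lambda}\big\}+\sqrt{K\Lambda T}\Big).
\]

\item {\bf Learning, fairness and general arrivals.} Learning the rewards adds the usual square-root bandit term and a start-up cost. Fairness constraints cost a factor $O(1/\delta)$, where $\delta$ is a Slater constant, and they too hold in every slot. Arrivals in independent batches of bounded size cost a logarithmic factor. On the time scale of \cite{pond}, with $T_0$ short steps, WADE has $\tilde O(\sqrt{T_0})$ regret while meeting the budget of each of $\sqrt{T_0}$ consecutive windows. If jobs cannot cross window boundaries, the regret can be $\Omega(T_0^{3/4})$.
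\end{itemize}

\subsection{Related work}

We group earlier work by how it treats the constraints, and then list the techniques we borrow.

\begin{itemize}
\item {\bf Learning with Long-Term Constraints.} The approach of \cite{pond} was extended to linear bandits in \cite{linear}. Recent work removes Slater's condition in contextual bandits \cite{sarkar} and in online convex optimization \cite{yu}. Other papers bound the sum of the positive parts of the violations \cite{guo,sinha}, against a comparator that is itself feasible in every round. Our comparator is feasible only on average, while our algorithm is always feasible.

\item {\bf Online Packing and Flexibility.} Online packing algorithms \cite{agrawal,kesselheim} respect one hard budget for the whole horizon, and \cite{xie} studies delayed decisions in that setting. Applying such an algorithm to each slot separately cannot beat $T\sqrt{K\Lambda}$ (Theorem \ref{thm:lower}). Chawla et al.\ \cite{chawla} price a single resource over time for jobs with time windows and a known distribution. That a little flexibility can be very valuable is a classical theme \cite{jordan,tsitsiklis}.

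\item {\bf Utility and Delay in Queueing Systems.} The drift-plus-penalty method has an $O(1/V)$ optimality gap with $O(V)$ backlog \cite{neelybook}. There are versions with worst-case delay bounds \cite{neelydelay}, with unknown payoffs \cite{hsuxu}, and with faster rates under further assumptions \cite{neelyfast}. They keep a queue for each class, and their constants grow with the number of queues. For switched networks without rewards, Shah, Walton and Zhong \cite{swz} obtain a leading term governed by the number of constraints, plus a term that grows with the number of queues. See \cite{xuzhong,ameen} for improvements in switches with uniform traffic. We know of no earlier regret bound of order $1/\tau$ that is uniform over job distributions.

\item {\bf Techniques.} Our reserves play a role similar to that of ages in delay-based MaxWeight \cite{neelydelay}. Counting the few critical elements of a random linear program by inserting one more sample goes back to \cite{clarkson,gartner}, and the link between stability and generalization to \cite{bousquet}. Genericity was used to limit ties at market-clearing prices in \cite{prices}. For non-Poisson arrivals we use the offset symmetrization of \cite{offset}. Rewards are learned with the MOSS index \cite{moss}, as in \cite{pond}.
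\end{itemize}

\section{System Model, WADE, and Main Results}

There are $M$ servers, $K\ge1$ constraints in total, and slots $t=1,\dots,T$. A job has a description $z$ in a Borel subset $\mathcal Z$ of a Euclidean space. The description determines a type $i(z)\in\{1,\dots,N\}$ and, for each server $j$, a weight vector $w_j(z)\in\mathbb R^K$ and a mean reward $r_j(z)\in[0,1]$. The type and the weights are seen on arrival. Jobs of the same type may have different weights. Option $j=0$ means rejection, with $r_0=0$ and $w_0=0$.

Let $\mathcal A(t)$ be the jobs that arrive in slot $t$. These collections are i.i.d.\ over $t$, with an unknown mean measure $\lambda$ on $\mathcal Z$ and $\Lambda=\lambda(\mathcal Z)\in(0,\infty)$. In each slot, every job present is dispatched, rejected or kept waiting. We write $\mathcal W(t)$ for the jobs waiting at the end of slot $t$. Jobs in $\mathcal W(T)$ earn nothing. A policy is \emph{feasible} if it satisfies \eqref{eq:hard}.

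A constraint is \emph{packing} if all its weights are nonnegative, and \emph{signed} otherwise. For example:
\begin{itemize}
\item weight $\I(j=k)$ with budget $\rho_k$ limits the number of jobs at server $k$;
\item arbitrary nonnegative weights model resources, which may be shared among servers;
\item weight $d_k-\I(j=k)$ for $j\ge1$, with budget $0$, gives server $k$ at least a share $d_k$ of the jobs dispatched in each slot. This fairness constraint is signed.
\end{itemize}
Unlike \cite{pond}, we allow rejection and waiting, and the budget is known. Rejection is needed for \eqref{eq:hard} when waiting is limited. The condition $\rho\ge0$ says that an empty slot is feasible.

\medskip\noindent\textit{Fluid Problem:}
An \emph{allocation} $x$ gives each $z$ a probability vector $(x_0(z),\dots,x_M(z))$. Define
\[
U(x)=\int\sum_j r_jx_j\,d\lambda,\qquad \ell(x)=\int\sum_j w_jx_j\,d\lambda,\qquad
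\OPT=\sup\{U(x):\ell(x)\le\rho\}.
\]

\subsection{WADE}

The parameter $\alpha\in(0,1]$ is the fraction of jobs that may be asked to wait. The basic version has $\alpha=1$. If all constraints are packing, put $V=1$ and $\rho'=\rho$. Otherwise, with $\delta$ from Assumption \ref{as:slater} below, put
\[
P=10/\delta,\qquad V=1+P,\qquad \rho'_k=\rho_k-K\,\I(k\text{ is signed}).
\]
Reducing the signed budgets follows the tightness idea of \cite{pond}.

\medskip\noindent\textit{Reward Estimates:}
If rewards are observed, let $\hat r_j(z,t)=r_j(z)$. Otherwise, let $m$ be the number of type-$i(z)$ jobs sent to server $j$ in slots $1,\dots,t-2$, and let $\bar R_m$ be their average reward. Set
\[
\hat r_j(z,t)=\min\{1,\bar R_m+\beta(m)\},\qquad
\beta(m)=\sqrt{\frac2m\log^+\frac{m_0}{m}},\qquad m_0=\max\Big\{1,\frac{\Lambda T}{NM}\Big\},
\]
with $\hat r_j(z,t)=1$ if $m=0$. In all cases $\hat r_0=0$. The feedback of slot $t-1$ is left out on purpose.

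\medskip\noindent\textit{Prices:}
In slot $t$, each job $a\in\mathcal J(t)=\mathcal W(t-1)\cup\mathcal A(t)$ has a reserve $\xi_a(t)\in[0,V]$. Consider the linear program
\begin{align}
\max_{x,y,s\ge0}\quad&\sum_{a,j}\hat r_j(z_a,t)x_{a,j}+\sum_a\xi_a(t)y_a-P\sum_{k\text{ signed}}s_k\label{eq:lp}\\
\text{s.t.}\quad&\sum_{j=0}^Mx_{a,j}+y_a=1\quad\forall a\in\mathcal J(t),\qquad
\sum_{a,j}w_j(z_a)x_{a,j}\le\rho'+s,\nonumber
\end{align}
where $s_k=0$ for packing $k$. It is feasible and bounded. Let $\mathcal Q=\{q\in\mathbb R_+^K:q_k\le P\text{ for signed }k\}$, and define the \emph{surplus}
\[
u_t(z,q)=\max_{0\le j\le M}\big\{\hat r_j(z,t)-\langle q,w_j(z)\rangle\big\}.
\]
The dual of \eqref{eq:lp} minimizes the convex piecewise linear function
\begin{equation}\label{eq:dual}
G_t(q)=\langle q,\rho'\rangle+\sum_{a\in\mathcal J(t)}\max\{u_t(z_a,q),\xi_a(t)\}
\end{equation}
over $\mathcal Q$. Let $q(t)$ be the minimizer of least Euclidean norm, and write $u_t(z)=u_t(z,q(t))$.

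\begin{algorithm}[h]
\DontPrintSemicolon
Start with $\mathcal W(0)=\emptyset$.\;
\For{$t=1,\dots,T$}{
Give each job in $\mathcal W(t-1)$ the reserve $0$.\;
Give each job in $\mathcal A(t)$ an independent reserve: uniform on $[0,V]$ with probability $\alpha$, and $0$ otherwise.\;
Compute $q(t)$ and a basic optimal solution $(x,y,s)$ of \eqref{eq:lp}.\;
Let $\mathcal W(t)=\{a\in\mathcal J(t):\xi_a(t)>u_t(z_a)\}$.\;
Form the assignment that sends $a$ to server $j$ whenever $x_{a,j}=1$. Execute it if it satisfies \eqref{eq:hard}.\;
Reject every job that was not dispatched and is not in $\mathcal W(t)$.\;
}
\caption{WADE}
\end{algorithm}

By complementary slackness, jobs in $\mathcal W(t)$ have $y_a=1$, so no job is both dispatched and kept. When a resource is congested, its price rises and more of the jobs that use it wait. When the price falls, fewer new jobs wait and the backlog drains.

\subsection{Main Results}

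\noindent\textit{Regret:} Let $J(t)$ be the sum of the mean rewards of the jobs dispatched in slot $t$. The regret is
\[
\mathcal R(T)=T\cdot\OPT-\sum_{t=1}^T\E[J(t)].
\]
\textit{Mean waiting time:} This is $\frac1{\Lambda T}\sum_{t=1}^T\E|\mathcal W(t)|$.

\begin{theorem}[Informal Statement]
WADE never violates a constraint and keeps no job for more than one extra slot. For Poisson arrivals and packing constraints, its regret is $O(KT/\alpha+\alpha\Lambda)$ plus the cost of learning the rewards. With observed rewards, the resulting trade-off between regret and waiting is minimax optimal up to a universal constant.
\end{theorem}

Theorems \ref{thm:poisson}--\ref{thm:lower} and Corollary \ref{cor:minimax} make this precise.

\section{Proof of the regret and waiting trade-off}

\subsection{Preliminaries}

Throughout, $c$ and $C$ denote positive universal constants.

\begin{assumption}\label{as:reward}
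Rewards are either \emph{observed} or \emph{learned}. In the first case, all $r_j(z)$ are seen on arrival. In the second, $r_j(z)=r_{i(z),j}$ is unknown, and successive type-$i$ jobs sent to server $j$ reveal i.i.d.\ rewards in $[0,1]$ with mean $r_{i,j}$. These reward sequences are independent of each other, of the arrivals and of the reserves.
\end{assumption}

\begin{assumption}[Only if there are signed constraints]\label{as:slater}
The weights are scaled so that $\sum_k\max\{-w_j^{(k)}(z),0\}\le1$ for all $j$ and $z$. For a known $\delta\in(0,1]$, some allocation $x^{\rm in}$ has $\ell(x^{\rm in})\le\rho$, and $\ell_k(x^{\rm in})\le\rho_k-\delta\Lambda$ for every signed $k$.
\end{assumption}

With or without signed constraints, we have
\begin{equation}\label{eq:range}
0\le u_t(z,q)\le V\qquad\text{for all }z\text{ and all }q\in\mathcal Q.
\end{equation}
Arrivals are \emph{Poisson} if $\mathcal A(t)$ is a Poisson process with intensity $\lambda$. In that case we set $R=1$. They are \emph{$(n,R)$-batched} if $\mathcal A(t)$ is the union of $n$ independent batches of at most $R$ jobs each, with any dependence inside a batch. Define the learning cost to be $\mathcal L=0$ for observed rewards, and otherwise
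\[
\mathcal L=C\big(\sqrt{NM\Lambda T}+M\Lambda+RNM\log(2T)\big).
\]

\begin{theorem}\label{thm:poisson}
Under Assumptions \ref{as:reward} and \ref{as:slater}, WADE is feasible, no job waits more than one slot, and the mean waiting time is at most $\alpha$. For Poisson arrivals,
\[
\mathcal R(T)\le V\Big(\frac{4KT}{\alpha}+\alpha\Lambda\Big)+\mathcal L .
\]
\end{theorem}

\begin{theorem}\label{thm:batch}
Under the same assumptions, for $(n,R)$-batched arrivals,
\[
\mathcal R(T)\le V\Big(\frac{CRKT\log(2nRM)}{\alpha}+\alpha\Lambda\Big)+\mathcal L .
\]
\end{theorem}

For $\tau\ge0$, with $K/0=\infty$, let
\[
\Psi(\tau)=T\min\Big\{\frac{K}{\min\{\tau,1\}},\sqrt{K\Lambda}\Big\}+\sqrt{K\Lambda T}.
\]

\begin{theorem}\label{thm:lower}
Let $\Lambda/K$ be a positive integer, $T\ge1$ and $\tau\ge0$. There is an instance with Poisson arrivals, observed rewards and $K$ packing constraints on which every feasible policy with mean waiting time at most $\tau$ has $\mathcal R(T)\ge c\Psi(\tau)$. This holds even if the policy sees all arrivals in advance.
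\end{theorem}

\begin{corollary}\label{cor:minimax}
For the parameters and the class of instances in Theorem \ref{thm:lower}, the minimax regret of feasible policies with mean waiting time at most $\tau$ lies between $c\Psi(\tau)$ and $5\Psi(\tau)$.
\end{corollary}

\begin{proof}
Only the upper bound remains. If $\tau\ge\sqrt{K/\Lambda}$, apply Theorem \ref{thm:poisson} with $\alpha=\min\{1,\tau,\sqrt{KT/\Lambda}\}$. Otherwise, restart WADE in every slot with horizon $1$ and $\alpha=\sqrt{K/\Lambda}$, and reject the jobs it would keep. No job waits, and each slot costs at most $5\sqrt{K\Lambda}$.
\end{proof}

To compare with \cite{pond}, fix a system that runs for $T_0$ short steps with i.i.d.\ arrivals. Group every $D$ steps into a slot, where $D$ divides $T_0$, and take $\alpha=1$. Grouping does not change $\delta$. For Poisson arrivals, Theorem \ref{thm:poisson} gives regret $O(T_0/D+D+\sqrt{T_0})$, and every job is decided within $2D$ steps. For arbitrary bounded arrivals, Theorem \ref{thm:batch} with $n=D$ multiplies the first term by $\log(2D)$. Theorem \ref{thm:lower} with $\tau=0$ gives $\Omega(T_0/\sqrt D)$ if jobs cannot cross slot boundaries. Taking $D=\sqrt{T_0}$ yields the rates stated in the introduction.

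\subsection{Outline of the Proofs of Theorems \ref{thm:poisson} and \ref{thm:batch}}

By complementary slackness, the estimated reward of slot $t$ is essentially at least
\[
\Gamma(t)=\langle q(t),\rho'\rangle+\sum_{a\in\mathcal J(t)}u_t(z_a)\,\I\big(\xi_a(t)<u_t(z_a)\big).
\]
By weak duality, the fluid optimum is essentially at most
\[
g(t)=\langle q(t),\rho'\rangle+\int u_t\,d\lambda .
\]
The price terms agree, so we only have to compare surpluses. Set $u_0\equiv u_{T+1}\equiv0$. Regrouping the jobs by arrival slot gives
\begin{equation}\label{eq:regroup}
\sum_{t=1}^T\Gamma(t)=\sum_{t=1}^T\big(\langle q(t),\rho'\rangle+\Pi(t)\big),
\end{equation}
where
\[
\Pi(t)=\sum_{a\in\mathcal A(t)}\Big[u_t(z_a)\,\I\big(\xi_a(t)<u_t(z_a)\big)+u_{t+1}(z_a)\,\I\big(\xi_a(t)>u_t(z_a)\big)\Big].
\]
If the prices did not depend on these jobs, the conditional mean of $\Pi(t)$ would be
\[
\bar\Pi(t)=\int\Big[u_t+\alpha\Big(1-\frac{u_t}{V}\Big)(u_{t+1}-u_t)\Big]d\lambda .
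\]
The proof has two main steps.
\begin{itemize}
\item The difference $\bar\Pi(t)-\int u_t\,d\lambda$ is a telescoping drift plus a nonnegative term (Section \ref{sec:drift}).
\item The dependence of the prices on the jobs costs only $O(KV/\alpha)$ per slot (Section \ref{sec:stability}). The influence of a job on its own surplus is proportional to the probability that it is tied between waiting and leaving, and at most $K$ jobs can be tied.
\end{itemize}

\subsection{Lyapunov Drift}\label{sec:drift}

At fixed prices $q(t)$, a new job $z$ waits with probability $\alpha(1-u_t(z)/V)$. Our Lyapunov function is a multiple of the squared $L^2(\lambda)$ norm of this probability. Define
\[
L(t)=\frac{\alpha}{2V}\int(V-u_t)^2d\lambda,\qquad \Delta_t=\int(u_{t+1}-u_t)^2d\lambda .
\]

\begin{lemma}\label{lem:drift}
On every sample path,
\[
\sum_{t=1}^T\bar\Pi(t)\ge\sum_{t=1}^T\int u_t\,d\lambda-\alpha V\Lambda+\frac{\alpha}{2V}\sum_{t=0}^T\Delta_t .
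\]
\end{lemma}

\begin{proof}
Apply $2h(h-h')=h^2-h'^2+(h-h')^2$ with $h=V-u_t$ and $h'=V-u_{t+1}$. This gives
\[
\bar\Pi(t)=\int u_t\,d\lambda+L(t)-L(t+1)+\frac{\alpha}{2V}\Delta_t .
\]
Sum over $t$, and use $L(1)\ge0$, $L(T+1)=\alpha V\Lambda/2$ and $\frac{\alpha}{2V}\Delta_0\le\alpha V\Lambda/2$.
\end{proof}

\subsection{Stability of the Prices}\label{sec:stability}

Fix $t$ and $z$, and write $u(q)=u_t(z,q)$. For $\xi\in[0,V]$, let $q_\xi$ be the least-norm minimizer of $G_t+\max\{u,\xi\}$ over $\mathcal Q$. This is the price vector after an extra job $z$ with reserve $\xi$ is inserted in slot $t$. By \eqref{eq:range}, $q_V=q(t)$, and $q_0$ is the least-norm minimizer of $G_t+u$. Define $v_t(z)=u(q_0)$, and set $v_{T+1}\equiv0$.

\begin{lemma}\label{lem:insert}
For every $\xi\in[0,V]$:
\begin{enumerate}
\item[(i)] $\xi>u(q_\xi)$ if and only if $\xi>u_t(z)$, and then $q_\xi=q(t)$;
\item[(ii)] $\xi<u(q_\xi)$ if and only if $\xi<v_t(z)$, and then $q_\xi=q_0$.
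\end{enumerate}
Hence $v_t(z)\le u_t(z)$, and $\xi=u(q_\xi)$ exactly when $v_t(z)\le\xi\le u_t(z)$.
\end{lemma}

\begin{proof}
Suppose two convex functions on $\mathcal Q$ differ by a constant near the least-norm minimizer $p$ of the first. Then $p$ minimizes the second locally, and hence globally. The two sets of minimizers are convex and agree near $p$. So $p$ is also the least-norm minimizer of the second.

Near any point where $\xi>u$, the functions $G_t+\max\{u,\xi\}$ and $G_t$ differ by a constant. Applying the observation at $q_\xi$ and at $q(t)$ proves the two directions of (i). Near any point where $\xi<u$, the functions $G_t+\max\{u,\xi\}$ and $G_t+u$ agree, which proves (ii) in the same way. The cases in (i) and (ii) exclude each other, and the last claim follows.
\end{proof}

We use the Mecke equation \cite[Theorem 4.1]{last}. For a Poisson process $\eta$ with finite intensity $\nu$ and any measurable $f\ge0$,
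\begin{equation}\label{eq:mecke}
\E\sum_{a\in\eta}f(a,\eta)=\int\E\big[f(a,\eta+\{a\})\big]\,\nu(da).
\end{equation}
For Poisson arrivals, the pairs $(z_a,\xi_a(t))$ with $a\in\mathcal A(t)$ form such a process, where $\nu$ is the product of $\lambda$ and the law of a reserve. This process is independent of the history $\mathcal F_{t-1}$ of the first $t-1$ slots, and of the arrivals and new reserves of slot $t+1$. Both $\hat r(\cdot,t)$ and $\hat r(\cdot,t+1)$ are determined by $\mathcal F_{t-1}$.

\begin{lemma}\label{lem:stable}
For Poisson arrivals, $\E\int(u_t-v_t)\,d\lambda\le KV/\alpha$.
\end{lemma}

\begin{proof}
Call $a\in\mathcal A(t)$ \emph{tied} if $0<\xi_a(t)=u_t(z_a)$. Condition on $\mathcal F_{t-1}$, on the new descriptions, and on which new jobs have uniform reserves. Suppose that $K+1$ given jobs are tied. Their vector of reserves then equals $\big(\hat r_{j_a}(z_a,t)-\langle q,w_{j_a}(z_a)\rangle\big)_a$ for some options $(j_a)$ and some $q\in\mathbb R^K$. It thus lies in a fixed finite union of affine subspaces of $\mathbb R^{K+1}$, each of dimension at most $K$. This event has probability zero. So almost surely at most $K$ jobs are tied.

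By \eqref{eq:mecke} and Lemma \ref{lem:insert}, the expected number of tied jobs is $\frac\alpha V\,\E\int(u_t-v_t)\,d\lambda$.
\end{proof}

\begin{lemma}\label{lem:poisson}
For Poisson arrivals, $\E[\bar\Pi(t)-\Pi(t)]\le3KV/\alpha$ for $1\le t\le T$.
\end{lemma}

\begin{proof}
Hold fixed $\mathcal F_{t-1}$ and the arrivals and new reserves of slot $t+1$. Insert a job $(z,\xi)$ into $\mathcal A(t)$. Lemma \ref{lem:insert} determines its contribution to $\Pi(t)$.
\begin{itemize}
\item If $\xi<v_t(z)$, it contributes $v_t(z)$.
\item If $v_t(z)\le\xi\le u_t(z)$, it contributes $0$.
\item If $\xi>u_t(z)$, then $q(t)$ is unchanged, so $\mathcal W(t)$ gains this job and nothing else. The estimates of slot $t+1$ are also unchanged. Hence $G_{t+1}$ gains exactly the term $u_{t+1}(z,\cdot)$, and the job contributes $v_{t+1}(z)$. For $t=T$ this is $0$ by convention.
\end{itemize}
By \eqref{eq:mecke},
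\[
\E[\Pi(t)]=\E\int\Big[(1-\alpha)v_t+\frac\alpha Vv_t^2+\alpha\Big(1-\frac{u_t}V\Big)v_{t+1}\Big]d\lambda .
\]
Replacing $v_t,v_{t+1}$ by $u_t,u_{t+1}$ turns the integral into $\bar\Pi(t)$. Since $u_t^2-v_t^2\le2V(u_t-v_t)$,
\[
\E[\bar\Pi(t)-\Pi(t)]\le(1+\alpha)\,\E\int(u_t-v_t)\,d\lambda+\alpha\,\E\int(u_{t+1}-v_{t+1})\,d\lambda .
\]
Lemma \ref{lem:stable} bounds the right side by $(1+2\alpha)KV/\alpha$.
\end{proof}

For batched arrivals we use the nonnegative terms of Lemma \ref{lem:drift} instead. The next lemma is proved in Appendix \ref{app:batch}.

\begin{lemma}\label{lem:batch}
For $(n,R)$-batched arrivals and $1\le t\le T$,
\[
\E[\bar\Pi(t)-\Pi(t)]\le\frac{CRKV\log(2nRM)}{\alpha}+\frac{\alpha}{4V}\E[\Delta_{t-1}+\Delta_t].
\]
\end{lemma}

\subsection{Constraint Violations}

WADE executes only assignments that satisfy \eqref{eq:hard}, so it is feasible. A job with reserve $0$ never waits. Hence no job waits twice, and $\E|\mathcal W(t)|\le\alpha\Lambda$.

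We now bound the reward lost to rounding and to the feasibility check. Let $\hat J(t)$ be the total estimated reward of the jobs dispatched in slot $t$. Let $\chi_t$ be the indicator that $q_k(t)=P$ for some signed $k$.

\begin{lemma}\label{lem:round}
$\hat J(t)\ge\Gamma(t)-K-|\mathcal J(t)|\chi_t$.
\end{lemma}

\begin{proof}
Complementary slackness gives three facts. If $x_{a,j}>0$, then $j$ attains the maximum in $u_t(z_a)$. If $\xi_a(t)<u_t(z_a)$, then $y_a=0$. If $q_k(t)>0$, then the load of constraint $k$ is at least $\rho'_k$. Since $u_t\ge0$,
\begin{equation}\label{eq:cs}
\sum_{a,j}\hat r_j(z_a,t)x_{a,j}=\sum_a(1-y_a)u_t(z_a)+\Big\langle q(t),\sum_{a,j}w_j(z_a)x_{a,j}\Big\rangle\ge\Gamma(t).
\end{equation}
In particular $\Gamma(t)\le|\mathcal J(t)|$, which settles the case $\chi_t=1$.

If $\chi_t=0$, complementary slackness also gives $s=0$. A basic solution has at most $|\mathcal J(t)|+K$ positive variables, and each job has at least one. So at most $K$ jobs are fractional. Removing them does not increase any packing load, and it increases each signed load by at most $K$. The assignment therefore satisfies \eqref{eq:hard} and is executed. Its estimated reward is at least the left side of \eqref{eq:cs} minus $K$.
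\end{proof}

\subsection{Regret}

Let $B=3KV/\alpha$ for Poisson arrivals, and $B=CRKV\log(2nRM)/\alpha$ for batched arrivals. Combining \eqref{eq:regroup} with Lemma \ref{lem:drift}, Lemma \ref{lem:round}, and Lemma \ref{lem:poisson} or \ref{lem:batch} gives
\begin{equation}\label{eq:main}
\sum_{t=1}^T\E[\hat J(t)]\ge\sum_{t=1}^T\E\big[g(t)-|\mathcal J(t)|\chi_t\big]-(B+K)T-\alpha V\Lambda .
\end{equation}
Let $\hat U_t(x)$ be $U(x)$ with $\hat r(\cdot,t)$ in place of $r$. For any allocation with $\ell(x)\le\rho$, the definition of $u_t$ gives
\begin{equation}\label{eq:weak}
g(t)\ge\hat U_t(x)+\langle q(t),\rho'-\ell(x)\rangle .
\end{equation}
The following lemma, proved in Appendix \ref{app:learn}, passes from estimated to true rewards.

\begin{lemma}\label{lem:learn}
For every fixed allocation $x$,
\[
\sum_{t=1}^T\E\big[U(x)-\hat U_t(x)\big]+\sum_{t=1}^T\E\big[\hat J(t)-J(t)\big]\le\mathcal L .
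\]
\end{lemma}

\subsection{Proving Theorems \ref{thm:poisson} and \ref{thm:batch}}

Fix an allocation $x$ with $\ell(x)\le\rho$.

Suppose first that all constraints are packing. Then $\chi_t=0$, and \eqref{eq:weak} gives $g(t)\ge\hat U_t(x)$. By \eqref{eq:main} and Lemma \ref{lem:learn},
\[
T\,U(x)-\sum_t\E[J(t)]\le(B+K)T+\alpha\Lambda+\mathcal L .
\]
Taking the supremum over $x$ proves both theorems in this case.

Now suppose that there are signed constraints. If $\delta\Lambda<2K$, then $\mathcal R(T)\le\Lambda T\le VKT$ and we are done. Otherwise, let $\theta=K/(\delta\Lambda)$ and $x'=(1-\theta)x+\theta x^{\rm in}$. Then $\ell(x')\le\rho'$ and $U(x')\ge U(x)-K/\delta$. Inequality \eqref{eq:weak} gives $g(t)\ge\hat U_t(x')$. If $\chi_t=1$, the same inequality applied to $x^{\rm in}$ gives $g(t)\ge P(\delta\Lambda-K)\ge5\Lambda$. Since $\hat U_t(x')\le\Lambda$, in all cases
\[
g(t)-|\mathcal J(t)|\chi_t\ge\hat U_t(x')-\big(|\mathcal J(t)|-4\Lambda\big)^+ .
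\]
We have $|\mathcal J(t)|\le X$, where $X$ counts the arrivals in slots $t-1$ and $t$. Its mean is at most $2\Lambda$ and its variance is at most $2R\Lambda$. The inequality $(y-2\Lambda)^+\le y^2/(8\Lambda)$, with $y=X-\E X$, gives $\E(X-4\Lambda)^+\le R/4$. Therefore
\[
\mathcal R(T)\le\Big(B+K+\frac K\delta+\frac R4\Big)T+\alpha V\Lambda+\mathcal L .
\]
Both theorems follow because $K+K/\delta+R/4\le RKV$. \qed

\section{Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mu=\Lambda/K$ and $N=M=K$. Each type arrives at rate $\mu$, each server accepts $\mu$ jobs per slot, and $r_{i,j}=\I(i=j)$. Then $\OPT=\Lambda$. Call a job \emph{lost} if it is never sent to its own server. The regret is the expected number of lost jobs.

If $X$ is Poisson with integer mean $m\ge1$, then
\begin{equation}\label{eq:mad}
\E(X-m)^+=m\,\mathbb P(X=m)\ge\sqrt m/e,
\end{equation}
because $m!\le e\,m^{m+1/2}e^{-m}$. Applying this to the total arrivals of each type gives
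\begin{equation}\label{eq:whole}
\mathcal R(T)\ge K\sqrt{\mu T}/e=\sqrt{K\Lambda T}/e .
\end{equation}

Let $h=\max\{1,\lceil(4e\tau)^2\mu\rceil\}$, and suppose first that $h\le T/2$. Consider the type-$i$ jobs that arrive in the $h$ slots ending at $t$. At most $h\mu$ of them reach server $i$ by slot $t$. The others are lost or belong to $\mathcal W(t)$. Sum over $i$ and over $t=h,\dots,T$. Each job lies in at most $h$ of these windows, so \eqref{eq:mad} gives
\[
h\,\mathcal R(T)\ge\frac T2\cdot\frac{K\sqrt{h\mu}}e-\tau K\mu T\ge\frac{TK\sqrt{h\mu}}{4e}.
\]
Thus $\mathcal R(T)\ge TK\sqrt{\mu/h}/(4e)$. If $h>T/2$, the same bound follows from \eqref{eq:whole}. Since $h\le2\max\{1,(4e\tau)^2\mu\}$, we obtain $\mathcal R(T)\ge cT\min\{K/\tau,\sqrt{K\Lambda}\}$. With \eqref{eq:whole}, this proves the theorem for $\tau\le1$.

For $\tau>1$ we have $\Psi(\tau)=KT+\sqrt{K\Lambda T}$. If the second term is larger, use \eqref{eq:whole}. Otherwise, lower each budget to $\mu-\frac12$. Then $\OPT=K(\mu-\frac12)$, while no slot earns more than $K(\mu-1)$. Hence $\mathcal R(T)\ge KT/2$.
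\end{proof}

For $\tau\le1$ the argument also applies to divisible jobs. So the loss $KT$ at one slot of waiting is not merely an effect of rounding.

\section{Conclusion}

We determined the cost of enforcing packing constraints in every slot of an online dispatching system with Poisson arrivals. Without waiting, the worst-case loss is of order $\sqrt{K\Lambda}$ per slot. With one slot of waiting, the long-run loss is of order $K$, however many jobs arrive and however varied they are. WADE attains this rate without knowing the job distribution, because random reserves make its prices stable.

We have not shown that the factor $1/\delta$ for signed constraints, the logarithm for batched arrivals, or the start-up terms in $\mathcal L$ are necessary. It is also open whether the same regret is possible when each job must be told its server and its slot on arrival.

\appendix

\section{Proof of Lemma \ref{lem:batch}}\label{app:batch}

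We begin with a version of the offset inequality of \cite{offset}. Let $X_1,\dots,X_n$ be independent. Write $SF=\sum_lF(X_l)$ and $\bar SF=\sum_l\E F(X_l)$.

\begin{lemma}\label{lem:offset}
Let $\mathcal G$ be a class of functions with values in $[-H,H]$. Suppose that, for any $2n$ points, there are at most $\mathcal N$ members of $\mathcal G$ such that every member is within $H/n$ of one of them at all these points. Then, for $0<\gamma\le1/H$,
\[
\E\sup_{F\in\mathcal G}\big[\bar SF-SF-\gamma\bar SF^2\big]\le\frac{5\log\mathcal N+12}{\gamma}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G'=\{-F^2/H:F\in\mathcal G\}$. This class has the same covering property with accuracy $2H/n$. For $\mathcal H\in\{\mathcal G,\mathcal G'\}$ and $0<\kappa\le1/(2H)$, put
\[
\Omega(\mathcal H,\kappa)=\E\sup_{G\in\mathcal H}\big[(\bar S-S)G-\kappa(\bar S+S)G^2\big].
\]
Take independent copies $X_l'$ and uniform random signs $\sigma_l$. Jensen's inequality and symmetry give
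\[
\Omega(\mathcal H,\kappa)\le\E\sup_{G\in\mathcal H}Z_G,\qquad
Z_G=\sum_l\Big[\sigma_l\big(G(X_l')-G(X_l)\big)-\kappa\big(G(X_l')^2+G(X_l)^2\big)\Big].
\]
Given the $2n$ points, $\E e^{\kappa Z_G}\le1$, since $\cosh y\le e^{y^2/2}$. Replacing $G$ by its representative in the cover changes $Z_G$ by at most $4H+8\kappa H^2\le8H$. Hence $\Omega(\mathcal H,\kappa)\le\kappa^{-1}\log\mathcal N+8H$.

Finally,
\[
(\bar S-S)F-\gamma\bar SF^2=\Big[(\bar S-S)F-\frac\gamma4(\bar S+S)F^2\Big]+\frac\gamma2\Big[(S-\bar S)F^2-\frac12(\bar S+S)F^2\Big].
\]
Since $(F^2/H)^2\le F^2$, the expected supremum is at most $\Omega(\mathcal G,\frac\gamma4)+\frac{\gamma H}2\Omega(\mathcal G',\frac1{2H})$. The claim follows from $\gamma H\le1$.
\end{proof}

To prove Lemma \ref{lem:batch}, condition on $\mathcal F_{t-1}$. This fixes $u_{t-1}(\cdot)$, $u_t(\cdot,\cdot)$ and $u_{t+1}(\cdot,\cdot)$. Let $X_1,\dots,X_n$ be the batches of slot $t$, with their reserves. For $p,p'\in\mathcal Q$, define
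\[
f_{p,p'}(z,\xi)=u_t(z,p)\,\I\big(\xi<u_t(z,p)\big)+u_{t+1}(z,p')\,\I\big(\xi>u_t(z,p)\big)-u_{t-1}(z).
\]
Let $F_{p,p'}$ sum $f_{p,p'}$ over a batch. Then $|F_{p,p'}|\le H:=RV$.

\medskip\noindent\textit{Covering.}
Fix $2n$ batches. For each of their jobs $(z,\xi)$, each option $j$, and each level $b\in\{\xi,V/n,2V/n,\dots,V\}$, consider
\[
\hat r_j(z,t)-\langle p,w_j(z)\rangle-b\qquad\text{and}\qquad\hat r_j(z,t+1)-\langle p',w_j(z)\rangle-b,
\]
omitting the second if $t=T$. These are $m\le4nR(M+1)(n+1)$ affine functions on $\mathbb R^{2K}$. They realize at most $\sum_{i\le2K}2^i\binom mi\le(2m+1)^{2K}$ sign patterns in $\{-,0,+\}^m$. A pattern fixes all the indicators, and it fixes all the surpluses to within $V/n$. So we may take $\log\mathcal N\le CK\log(2nRM)$.

\medskip\noindent\textit{Second moment.}
For fixed $p,p'$ and $z$, the value of $f_{p,p'}$ is almost surely either $u_t(z,p)-u_{t-1}(z)$ or $u_{t+1}(z,p')-u_{t-1}(z)$. By the Cauchy--Schwarz inequality within a batch,
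\[
\bar SF_{p,p'}^2\le2R\int\Big[\big(u_t(z,p)-u_{t-1}(z)\big)^2+\big(u_{t+1}(z,p')-u_t(z,p)\big)^2\Big]\lambda(dz).
\]

\medskip\noindent\textit{Conclusion.}
Apply Lemma \ref{lem:offset} with $\gamma=\alpha/(8H)$, and evaluate at $(p,p')=(q(t),q(t+1))$, where $p'$ is irrelevant if $t=T$. At this point $\gamma\bar SF^2\le\frac\alpha{4V}(\Delta_{t-1}+\Delta_t)$, and
\[
\bar SF-SF=\bar\Pi(t)-\Pi(t)+\sum_{a\in\mathcal A(t)}u_{t-1}(z_a)-\int u_{t-1}\,d\lambda .
\]
The last two terms cancel in conditional expectation. \qed

\section{Proof of Lemma \ref{lem:learn}}\label{app:learn}

There is nothing to prove for observed rewards. For learned rewards we adapt the analysis of MOSS \cite{moss} to delayed feedback. Fix a pair $(i,j)$ with mean $r$, and draw its reward sequence in advance. Let $Y_m=\sup_{m'\ge m}|\bar R_{m'}-r|$.

By Hoeffding's lemma, $\exp\big(\pm4ym'(\bar R_{m'}-r)-2y^2m'\big)$ are supermartingales in $m'$. Ville's inequality then gives $\mathbb P(Y_m>y)\le2e^{-2my^2}$. Integrating,
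\begin{equation}\label{eq:tail}
\E(Y_m-b)^+\le2m^{-1/2}e^{-2mb^2}\qquad\text{for }b\ge0 .
\end{equation}

\medskip\noindent\textit{Underestimation.}
Since $\beta$ is nonincreasing, at all times
\[
r-\hat r\le\sum_{m\in\{1,2,4,\dots\}}\big(Y_m-\beta(2m)\big)^+ .
\]
By \eqref{eq:tail}, the right side has mean at most $\sum_m2m^{-1/2}\min\{1,2m/m_0\}^2\le C/\sqrt{m_0}$, where the sum is again over powers of two. So the first sum in the lemma is at most $C\Lambda T/\sqrt{m_0}\le C\sqrt{NM\Lambda T}$.

\medskip\noindent\textit{Overestimation.}
Call the $s$th dispatch of the pair \emph{timely} if its estimate uses at least $s/2$ samples. For such a dispatch, with $m=\lceil s/2\rceil$,
\[
\hat r-r\le m_0^{-1/2}+\big(Y_m-m_0^{-1/2}\big)^++\beta(m).
\]
By \eqref{eq:tail} and the definition of $\beta$,
\[
\sum_{m\ge1}\Big[\E\big(Y_m-m_0^{-1/2}\big)^++\beta(m)\Big]\le C\sqrt{m_0}.
\]
Hence the timely dispatches of all pairs contribute at most
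\[
\frac{\Lambda T}{\sqrt{m_0}}+CNM\sqrt{m_0}\le C\big(\sqrt{NM\Lambda T}+NM\big).
\]

Suppose that the $s$th dispatch occurs in slot $t$ and is not timely. Then more than $s/2$ dispatches of the pair occur in slots $t-1$ and $t$. These jobs arrived in slots $t-2$, $t-1$ and $t$. So $s\le6\max_tA_i(t)$, where $A_i(t)$ counts the type-$i$ arrivals in slot $t$. In both arrival models $\E e^{A_i(t)/R}\le e^{2\lambda_i/R}$, where $\lambda_i=\E A_i(t)$. Therefore $\E\max_tA_i(t)\le2\lambda_i+R\log T$. Each dispatch that is not timely contributes at most $1$, so together they contribute at most $12M\Lambda+6RNM\log T$. Adding the three bounds proves the lemma. \qed

\end{document}
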